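# The Price of Stable Counterfactual Explanations in Trees, and the Integrality Gap of 0-Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal counterfactual explanation can change drastically when the subject barely changes. We determine how much stability is gained by giving up optimality, for rules that draw one random seed and use it for every subject. Instability is the largest ratio between the expected distance of two explanations and the distance of their subjects.

Suppose that explanations may cost $\alpha>1$ times the optimum. For decision trees with $L$ leaves, any number of features and the $\ell_\infty$ distance, the best instability achievable in the worst case is
$$\Theta\!\left(\frac{\log L}{\log\min\{\alpha,\log L\}}\right).$$
Hence instability of order $\log L/\log\log L$ remains at any cost. For ensembles of $T$ such trees on $p$ features, with the $\ell_1$ distance and $\alpha=1+\varepsilon\le2$, the answer is $\Theta(\min\{p,T\log L\}/\varepsilon)$.

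Our main construction also shows that the metric relaxation of 0-Extension with $n$ terminals has integrality gap $\Omega(\log n/\log\log n)$. This matches the upper bound known since 2003 and improves the lower bound $\Omega(\log^{2/3}n)$.

## 1. Introduction

A counterfactual explanation tells a rejected subject which nearby feature vector would have been accepted. Parmentier and Vidal (2021) showed that mixed-integer programming can find the cheapest such vector in large tree ensembles. They argued for exact optimization on grounds of both quality and stability.

Exact optimization removes the dependence on the starting point of a heuristic, but it does not protect against small changes of the subject. Consider a tree on one feature that accepts $x\le -Q$ and $x\ge Q$. The subjects $-1$ and $1$ receive optimal explanations at distance $2Q$, however large $Q$ is. The two goals therefore conflict, which raises three questions:

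- **(a)** How stable can nearly optimal explanations be, as a function of the size of the model?
- **(b)** How quickly does stability improve when costlier explanations are allowed?
- **(c)** How much instability remains when cost is ignored?

We study these questions for rules with a shared random seed. Such a rule is deterministic once deployed, so a subject who asks twice gets the same answer.

**Our contributions are as follows.**

1. We answer (a) for ensembles under the $\ell_1$ distance, up to a constant factor. For $0<\varepsilon\le1$, the worst-case instability of $(1+\varepsilon)$-optimal explanations is $\Theta(\min\{p,T\log L\}/\varepsilon)$. Two calls to an exact solver achieve the bound $O(p/\varepsilon)$.
2. We answer all three questions for single trees under the $\ell_\infty$ distance, with an unrestricted number of features. Instability decreases as $\log L/\log\alpha$ until $\alpha$ reaches $\log L$. Larger values of $\alpha$ gain only a constant factor.
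3. We deduce that the integrality gap of the metric relaxation of 0-Extension is $\Theta(\log n/\log\log n)$. This settles a question left open by Calinescu et al. (2004) and Fakcharoenphol et al. (2003).

The upper bounds adapt known rounding schemes. The main new result is the graph construction of Theorem 3, which yields the second and third contributions.

## 2. Background

### 2.1 Explanation Rules

Features have finite precision, so we take the feature space to be $\mathbb Z^p$ with a weighted $\ell_q$ norm, $1\le q\le\infty$. Both $\ell_1$ and $\ell_\infty$ are standard counterfactual costs (Karimi et al., 2020). Each tree compares single features with thresholds, and its leaves are boxes.

Let $S\ne\emptyset$ be the set of points assigned to the desired class, and put $\mathrm{opt}(x)=\min_{y\in S}\|x-y\|$. For $T$ trees with at most $L$ leaves each, $S$ is a union of at most $L^T$ boxes, whatever the voting rule. The isolation-forest plausibility constraint of Parmentier and Vidal fits this model by counting its trees in $T$. We do not consider actionability constraints that depend on the subject.

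An **explanation rule** is a random map $\Phi:\mathbb Z^p\to S$ that fixes every point of $S$.

- The rule is **$\alpha$-optimal** if $\|x-\Phi(x)\|\le\alpha\,\mathrm{opt}(x)$ for every $x$ and every seed. For $\alpha=\infty$ there is no condition.
- The rule has **instability** at most $\Lambda$ if $\mathbb E\|\Phi(x)-\Phi(y)\|\le\Lambda\|x-y\|$ for all $x,y$.

We write $\Lambda(S,\alpha)$ for the infimum of the instability of $\alpha$-optimal rules. Logarithms are natural.

### 2.2 The 0-Extension Problem

An instance of 0-Extension (Karzanov, 1998) consists of an edge-weighted graph, $n$ terminal vertices and a metric on the terminals. A solution assigns each vertex to a terminal, and each terminal to itself. Its cost is the weighted sum, over edges, of the distance between the terminals assigned to the two ends.

The *metric relaxation* minimizes the weighted sum of edge lengths over all semimetrics that extend the terminal metric. The *integrality gap* is the largest ratio between the two optima.

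**Related studies.** Artelt et al. (2021) studied the sensitivity of counterfactuals to the subject. Fokkema et al. (2023) proved that continuous attribution methods cannot always provide recourse, and Leofante and Potyka (2024) proposed returning several explanations. Forel et al. (2022) addressed the separate question of validity after retraining. Our notion of stability follows the Lipschitz continuity under shared randomness of Kumabe and Yoshida (2023).

For 0-Extension, Calinescu et al. (2004) placed the gap between $\Omega(\sqrt{\log n})$ and $O(\log n)$. Fakcharoenphol et al. (2003) improved the upper bound to $O(\log n/\log\log n)$. Johnson et al. (1986) and Lee and Naor (2005) obtained parallel upper bounds for Lipschitz extension. The best previous lower bound known to us is $\Omega(\log^{2/3}n)$, due to Schwartz and Tur (2021).

Our construction uses four earlier ideas:

- Terminals hang from a graph, as in Calinescu et al. (2004).
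- Fibers are randomly twisted to prevent their contraction, as in the two-scale construction of Schwartz and Tur (2021).
- Identifications at all scales share one time axis, as in the spaces of Laakso (2000).
- Small parts of a random graph are nearly forests (Arora et al., 2012). Mendel and Naor (2015) and Altschuler et al. (2025) proved related rigidity results for maps into random graphs.

## 3. Methodology

We first give stable rules and show that they are best possible near optimality. We then build the graph that handles larger costs. All proofs appear in the supplementary material.

### 3.1 Stable Rules

Draw $\xi$ uniformly in $[0,1)$ and let $\mathcal G=\{\alpha^{\xi+i}:i\in\mathbb Z\}$. Order the boxes of $S$ uniformly at random. For $x\notin S$, let $\tau(x)$ be the smallest element of $\mathcal G$ that is at least $\mathrm{opt}(x)$. Select the first box within distance $\tau(x)$ of $x$, and clip $x$ coordinatewise to that box. This extends the rounding of Calinescu et al. and Fakcharoenphol et al. from points to boxes.

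**Theorem 1.** *Let $S\subseteq\mathbb Z^p$ be a nonempty union of $K$ boxes.*

*(i) For every weighted $\ell_q$ norm and $1<\alpha<\infty$, the rule above is $\alpha$-optimal and has instability at most $1+(3+\alpha+2\log K)/\log\alpha$.*

*(ii) For the $\ell_1$ norm and $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-optimal rule with instability at most $18p/\varepsilon$. It computes two nearest points of $S$ per subject.*

The first rule runs in polynomial time for a single tree. For an ensemble it may inspect exponentially many boxes.

### 3.2 Nearly Optimal Explanations in Ensembles

An ensemble can test membership in an error-correcting code. Any change of explanation must then alter a constant fraction of the coded features.

**Theorem 2.** *Use the $\ell_1$ norm. Let $p,T\ge1$ and $0<\varepsilon\le1$, and let $L$ exceed an absolute constant. Over majority-vote ensembles on $p$ features with at most $T$ trees of at most $L$ leaves,*
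$$\sup_S\Lambda(S,1+\varepsilon)=\Theta\big(\min\{p,\,T\log L\}/\varepsilon\big).$$

### 3.3 A Graph That Resists Rounding at Every Scale

When $\alpha$ is large, a rule can choose among about $\log\alpha$ scales at which to group subjects. A tight lower bound must make all these scales expensive. It must also charge the same pairs of subjects at every scale, since otherwise a random choice of scale would spread the cost.

Let $\Delta=10^4$. Fix $k\ge1$ and a multiple $M$ of $\Delta$. Put $N=M^4$ and split $[N]$ into **slices** of $M$ labels each. A **strand** is a vector $w\in[N]^k$, and a **time** is an integer $0\le t\le3^k$.

Put $\ell_j=3^{k-j}$. A time $0<t<3^k$ has **level** $j$ if $\ell_j$ is the largest power of $3$ dividing it. For each time $t$ of level $j$, draw independently and uniformly:

- a permutation $\pi_{t,u}$ of $[N]$ for each $u\in[N]^{j-1}$;
- if $j<k$, a permutation $\sigma_{t,v}$ of $[N]$ preserving every slice, for each $v\in[N]^j$.

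The **name** of strand $w$ at this time is
$$\Big(w_1,\dots,w_{j-1},\ \big\lceil\pi_{t,w_{<j}}(w_j)/\Delta\big\rceil,\ \sigma_{t,w_{\le j}}(w_{j+1}),\ w_{j+2},\dots,w_k\Big).$$
At times $0$ and $3^k$, the name is $w$. The first $i$ entries of a name depend only on $w_{\le i}$.

For $0\le i\le k$, define a multigraph $X_i$ as follows. Take one path on the times $0,\dots,3^k$ for each $w_{\le i}\in[N]^i$. At each time, identify the paths whose names agree in their first $i$ entries. Thus paths meet in groups of $\Delta$ at times of level at most $i$, and nowhere else.

Edges have length one. Dropping the last entry maps $X_{i+1}$ onto $X_i$ without increasing distances. We write $d_i(x,y)$ for the distance between the images of $x$ and $y$ in $X_i$, so that $d_i\le d_{i+1}$.

Let $V$ be the vertex set of $X_k$, and note that $|V|\le(4N)^k$. For a positive integer $r$, define a metric on $V$ by
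$$\rho(y,y')=\min\{d_k(y,y'),\,3^kr\}+2r\qquad(y\ne y').$$

**Theorem 3.** *There are constants $c_0\in(0,1]$ and $M_0$ with the following property. If $M\ge\max\{M_0,16k\}$ and $r=\lfloor c_0\log M\rfloor$, the permutations can be chosen so that every map $\Psi:V\to V$ satisfies*
$$\mathbb E\,\rho(\Psi x,\Psi x')+r\cdot\Pr\big[d_k(x,\Psi x)>3^{k-1}r\big]\ \ge\ \frac r{100}.\tag{1}$$
*Here $xx'$ is a uniformly random edge of $X_k$, and $x$ is its earlier end.*

A map must therefore stretch edges by $\Omega(\log|V|/k)$ on average, unless it moves many vertices by a distance exponential in $k$.

### 3.4 The Complete Trade-off

Attach a terminal to each vertex of $X_k$, and embed the resulting metric in $\ell_\infty$. The vertices become subjects and the terminals become the accepted points. This gives our two main consequences.

**Theorem 4.** *Use the $\ell_\infty$ norm. Let $1<\alpha\le\infty$, and let $L$ exceed an absolute constant. Over decision trees with at most $L$ leaves and any number of features,*
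$$\sup_S\Lambda(S,\alpha)=\Theta\!\left(\frac{\log L}{\log\min\{\alpha,\log L\}}\right).$$
*The implied constants are absolute. The upper bound holds for every weighted $\ell_q$ norm.*

**Theorem 5.** *The integrality gap of the metric relaxation of 0-Extension with $n$ terminals is $\Theta(\log n/\log\log n)$.*

## 4. Discussion

Optimality and stability across subjects are competing requirements, even for a single tree. In the settings above, a tolerance $\varepsilon$ on cost brings the worst-case instability down to order $1/\varepsilon$ times a measure of model size. Under the $\ell_\infty$ distance, larger tolerances bring only logarithmic gains. The lower bounds make no computational assumption, so a better solver cannot avoid them.

These are worst-case results. The constants in Theorem 3 are very large, and we make no claim about typical trained models.

Two questions remain open here. First, we have not determined the trade-off for $\ell_1$ with large $\alpha$, or for $\ell_2$. Second, Theorem 3 relies on the shared seed. It does not cover the weaker requirement that the distributions of two explanations be close in transportation distance, and so it does not settle the Lipschitz extension problem studied by Lee and Naor (2005).

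## Supplementary Material – Proofs

We use two elementary facts.

**(F1)** A finite set $S\subset\mathbb Z^p$ is the accepted set of a tree with at most $2p|S|+1$ leaves. To build the tree, read the coordinates in order and use two thresholds to isolate each value that extends the current prefix of a point of $S$.

**(F2)** A finite integer-valued metric space $Z$ embeds isometrically in $(\mathbb Z^{|Z|},\ell_\infty)$, by the Fréchet map $z\mapsto(\mathrm{dist}(z,z'))_{z'\in Z}$.

### Proof of Theorem 1

**(i)** Clipping gives a nearest point of a box and does not increase distances. Set $\tau(x)=0$ on $S$. Then $\|x-\Phi x\|\le\tau(x)\le\alpha\,\mathrm{opt}(x)$. For $0\le a\le b$, a change of variables gives
$$\mathbb E\sum_{\tau\in\mathcal G\cap[a,b)}\tau=\frac{b-a}{\log\alpha}.\tag{2}$$

Let $h=\|x-y\|$ and assume $\mathrm{opt}(x)\le\mathrm{opt}(y)$. The excess $\|\Phi x-\Phi y\|-h$ is always at most $\tau(x)+\tau(y)$. It can be positive only in two cases.

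*The thresholds differ.* Then $\tau'=\tau(y)/\alpha$ lies in $\mathcal G\cap[\mathrm{opt}(x),\mathrm{opt}(y))$, and the excess is at most $(1+\alpha)\tau'$. By (2), this case contributes at most $(1+\alpha)h/\log\alpha$.

*Both thresholds equal $\tau>0$, and different boxes are selected.* Let $a_i\le b_i$ be the distances from box $i$ to the two subjects, with the boxes numbered so that $a_1\le\dots\le a_K$. In the random order, the first box with $a_i\le\tau$ must have $b_i>\tau$. It must also come first among boxes $1,\dots,i$, which has probability $1/i$ independently of $\xi$. Since $b_i-a_i\le h$, this case contributes at most $2h(1+\log K)/\log\alpha$.

Adding the two contributions proves (i).

**(ii)** Define $\tau(x)$ using a grid $\mathcal G$ of ratio $2$. For each threshold $\tau$, draw a uniformly shifted cubic tiling of $\mathbb R^p$ with side $\varepsilon\tau/(2p)$. For $x\notin S$, let $\tilde x$ be the center of its cube at threshold $\tau(x)$. Return a point of $S$ nearest to $\tilde x$, with a fixed tie-breaking rule.

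Since $\|x-\tilde x\|_1\le\varepsilon\,\mathrm{opt}(x)/2$, the cost is at most $(1+\varepsilon)\mathrm{opt}(x)\le2\tau(x)$. As above, different thresholds contribute an expected excess of at most $6h/\log2$. At a common threshold $\tau$, the cubes differ with probability at most $2ph/(\varepsilon\tau)$, and the excess is at most $4\tau$. The instability is therefore at most $10+8p/\varepsilon\le18p/\varepsilon$. ∎

### Proof of Theorem 2

Theorem 1 with $K\le L^T$ gives the upper bound.

For the lower bound we use the codes of Gallager (1963). There are constants $\delta>0$ and $q_0$, and an infinite set of lengths with bounded consecutive ratios, with the following property. For each such length $a$, there is a binary linear code $C_a$ of minimum distance at least $\delta a$, defined by at most $a/8$ parity checks of weight at most $q_0$. We include the length $1$, with no checks.

Choose such lengths $b=\Theta(\min\{p,\log L\})$ and $a=\Theta(\min\{p/b,T\})$, with
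$$ab\le p,\qquad 2q_0b\,2^{q_0b}+1\le L,\qquad a=1\ \text{ or }\ a\le T/3.$$
Put $m=ab=\Theta(\min\{p,T\log L\})$. Let $C\subset\{\pm1\}^m$ consist of the $a\times b$ arrays with rows in $C_b$ and columns in $C_a$. This product code has dimension at least $3m/4$ and distance at least $\delta^2m$.

Put $Q=\lceil1/(4\varepsilon)\rceil$ and $S=QC$. The remaining features are unconstrained and play no role.

By (F1), a tree with at most $L$ leaves can test one row of the array. Such a tree can also test one check of $C_a$ on all columns at once. This requires $m_0\le9a/8$ trees. After adding $m_0-1$ trees that always reject, we have at most $T$ trees, and their majority accepts exactly $S$.

Let $u$ be uniform in $\{\pm1\}^m$. For $c\in C$ we have $\|u-Qc\|_1=Qm-\langle u,c\rangle$. The codeword that agrees with $u$ on a fixed information set has expected inner product at least $3m/4$ with $u$. Hence $\mathbb E\,\mathrm{opt}(u)\le(Q-3/4)m$.

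Write $\Phi(u)=Qc(u)$ for a $(1+\varepsilon)$-optimal rule. Then
$$\mathbb E\langle u,c(u)\rangle\ge\big(\tfrac34(1+\varepsilon)-\varepsilon Q\big)m\ge m/4.$$
Let $u^i$ be $u$ with coordinate $i$ flipped. Pairing $u$ with $u^i$ gives $\mathbb E[u_ic_i(u)]\le\Pr[c(u)\ne c(u^i)]$. For some $i$, this probability is therefore at least $1/4$. Distinct explanations are at distance at least $2Q\delta^2m$, while $\|u-u^i\|_1=2$. Thus $\Lambda\ge\delta^2m/(16\varepsilon)$. ∎

### Proof of Theorem 3

Put $g=1000r$ and $B=M^{1/10}$. Choose $c_0$ small, and then $M_0$ large, so that
$$r\ge9,\qquad(2\Delta)^{10g+3}\le B,\qquad M^{1/(250r)}\ge2^{8\Delta+1}.\tag{3}$$
Other inequalities below that need $M$ to be large are also absorbed in $M_0$.

The proof has four steps. Steps 1 and 2 control cycles. Step 3 shows that displacement at one scale stretches most of the paths of that scale. Step 4 sums over the scales.

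**Nodes, segments and sheets.** When an index $j<k$ is fixed, a *node* is a vertex whose time is a multiple of $\ell_{j+1}$. A *segment* is the part of a strand between consecutive nodes. In $X_i$ with $i\le j+1$, nodes have degree at most $2\Delta$ and other vertices have degree two. By (3), a ball of radius $10g\ell_{j+1}$ meets at most $B$ nodes and $B$ segments.

Let $i\in\{j-1,j\}$. At a time of level at most $i$, and for fixed $w_{\le i}$, the map from $(w_{i+1},\dots,w_{j+1})$ to the corresponding name entries is a bijection. Undoing the identifications at levels above $i$ therefore turns $X_{j+1}$ into a covering of $X_i$.

Over a subtree $\mathcal T$ of $X_i$, this covering consists of $N^{j+1-i}$ disjoint copies of $\mathcal T$, which we call *sheets*. They depend only on permutations of levels at most $i$. When $i=j$, the last label stays in one slice throughout a sheet.

#### Step 1: most neighborhoods are trees

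At a time of level $j$, two vertices of $X_{j+1}$ are *siblings* if they have the same image in $X_j$ and their last name entries lie in the same slice. Each vertex has $M$ siblings, including itself.

A vertex of $X_i$ is **clean** if both of the following hold.

- For every $h\le i$, the ball of radius $g\ell_h$ around its image in $X_h$ is a tree.
- If its time has level $j<i$, the siblings of its image in $X_{j+1}$ are pairwise more than $g\ell_{j+1}$ apart.

**Lemma 1.** *For each time and strand, the corresponding vertex of $X_k$ is clean with probability at least $1-1/M$.*

*Proof.* The graph $X_0$ is a path. Suppose that the ball in $X_j$ is a tree, and condition on all permutations of levels at most $j$. At each level-$(j+1)$ vertex of this tree, the $N$ sheets are grouped by an independent uniform partition into blocks of size $\Delta$.

Start on a given sheet above the center, and explore $X_{j+1}$ to radius $g\ell_{j+1}$, revealing each block when it is reached. At most $B$ sheets are revealed, and each is uniform among at least $N-B$ possibilities. Except with probability
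$$\eta=\frac{B(B+M)}{N-B},$$
no revealed sheet was met before, and none belongs to the starting slice.

In that event the ball consists of subtrees of distinct sheets, each attached to the earlier ones at one vertex. It is therefore a tree. If the starting time has level $j$, the ball also contains no other sibling of the starting vertex.

Apply this argument $k$ times for the first condition and $M$ times for the second. The failure probability is at most $(k+M)\eta\le1/M$. ∎

#### Step 2: thin subgraphs have few cycles

A *window of level $j$* is an interval $[3\ell_jm,\,3\ell_j(m+1)]\subseteq[0,3^k]$, with $m$ an integer. It contains exactly two times $t<t'$ of level $j$. The part of a strand between them is a **link** of level $j$.

In Steps 2 and 3, fix $1\le j<k$, a window of level $j$ and a prefix $u\in[N]^{j-1}$. **In these two steps, distances are measured in units of $\ell_{j+1}$.** Segments thus have length $1$ and links have length $3$.

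Let $\mathcal T$ be the ball of radius $9g$ around $(t,u)$ in $X_{j-1}$. A union of segments of $X_{j+1}$ is **thin** if it lies over $\mathcal T$ and has at most $M^{3/4}$ nodes over each vertex of $X_j$. The *cycle rank* of a connected graph is its number of edges, minus its number of vertices, plus one.

**Lemma 2.** *With probability at least $1-1/M$, the following holds. If $\mathcal T$ is a tree, every connected thin graph with $m$ segments has cycle rank at most $50+m/(50r)$.*

*Proof.* Condition on the permutations that define $X_j$, and assume that $\mathcal T$ is a tree. This fixes the $N^2$ sheets over $\mathcal T$. The level-$j$ permutations $\sigma$ and the level-$(j+1)$ permutations $\pi$ remain independent and uniform.

Let $\Gamma$ be connected and thin, with $m$ segments. Undoing the identifications at levels $j$ and $j+1$ turns it into a forest in the sheets. Call the components of this forest *pieces*, and its at most $2m$ nodes *copies*.

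We recover $\Gamma$ by an exploration. Start at one copy and trace its entire piece. Then process, in order of discovery, the nodes at which several copies are identified. From the known copy at such a node, evaluate the relevant permutation. Find each other required copy by one inverse evaluation:

- At level $j$, specify the value of $w_j$ within the known block, and invert the corresponding $\sigma$.
- At level $j+1$, specify a position within the block, and invert $\pi$.

If the answer lies in a piece already traced, call the query *closing*. Otherwise, trace the new piece before continuing. Each query makes one identification in a forest, so the number of closing queries equals the cycle rank. Each node is processed once, so no inverse query concerns a value revealed earlier.

A *script* for this exploration specifies the starting copy, in at most $N^2B\le M^9$ ways. For each copy, it also specifies the incident sheet segments to trace, the block members to query, and which of these queries are closing. There are at most $2^{2\Delta}3^\Delta\le2^{4\Delta}$ choices per copy. Hence there are at most $M^92^{8\Delta m}$ scripts.

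Run a fixed script on the random permutations. Abort if an inverse query concerns a revealed value, or if more than $\Delta M^{3/4}$ traced copies lie over one vertex of $X_j$. Neither happens while recovering a thin graph. Given the past, a query is closing with probability at most
$$\frac{\Delta M^{3/4}}{M-\Delta M^{3/4}}\le M^{-1/5}.$$
By (3), the probability that some thin graph violates the lemma is at most
$$\sum_{m\ge1}M^9\,2^{8\Delta m}\,M^{-10-m/(250r)}\le\frac1M.\qquad∎$$

#### Step 3: rigidity at one scale

Fix also a slice $s$. Let $G$ be the bipartite multigraph whose edges are the $N$ links of $X_j$ in our window with prefix $u$. Let $H$ be formed by the links of $X_{j+1}$ above them whose last label lies in $s$. We call $H$ a **cell**.

The map $x\mapsto\bar x$ from $H$ to $G$ is an $M$-fold covering, whose fibers are the sibling classes. Over a link $b$ of $G$, the two fibers are matched by
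$$\mu_b=\sigma_{t',(u,b)}\circ\sigma_{t,(u,b)}^{-1}\big|_s.$$
These matchings are independent and uniform.

**Lemma 3.** *With probability at least $1-2/M$, the cell has the following property. Let $U$ be any set of clean vertices of $H$. Let $\varphi$ map $U$ to nodes of $X_{j+1}$, with*
$$d_j(x,\varphi x)\le18r\quad\text{and}\quad d_{j+1}(x,\varphi x)>2r\qquad(x\in U).\tag{4}$$
*Then at most $600|U|$ links $xx'$ inside $U$ satisfy $d_{j+1}(\varphi x,\varphi x')\le2r$.*

*Proof.* We may assume $U\ne\emptyset$. Call the links in question *short*. For each short link $e=xx'$, fix a path $P_e$ of length at most $2r$ from $\varphi x$ to $\varphi x'$. If a short link exists, its earlier end is clean, so $\mathcal T$ is a tree.

A vertex $x\in U$ is *heavy* if at least $\sqrt M$ vertices of $U$ over $\bar x$ have image $\varphi x$. Otherwise it is *light*. The heavy vertices of one fiber have at most $\sqrt M$ distinct images.

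**(a) Short links with a heavy end.** Assume the conclusion of Lemma 2, and let $\Gamma$ be the union of the paths of these links.

The graph $\Gamma$ lies over $\mathcal T$. A node of $\Gamma$ over a vertex $v$ of $X_j$ is within $2r$ of $\varphi x$, for some heavy $x$ with $d_j(\bar x,v)\le20r$. There are at most $B\cdot\sqrt M\cdot B\le M^{3/4}$ such nodes. Hence $\Gamma$ and all its subgraphs are thin.

We now cut $\Gamma$ at random. Suppose that a component of its 2-core has $m\ge2500r$ segments. By Lemma 2, its cycle rank $c$ is at most $m/(25r)$. A connected graph with minimum degree at least two and cycle rank $c$ is a union of at most $3c$ paths, possibly closed, whose interior vertices have degree two. One of these paths therefore has at least $8r$ segments.

Delete a uniformly random segment of that path. The whole path then leaves the 2-core for good. Repeat until every core component has fewer than $2500r$ segments. Each segment is deleted with probability at most $1/(8r)$.

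Each remaining component consists of trees attached to its core, or to a chosen root if its core is empty. Delete the tree segments whose depth equals a uniformly random residue modulo $8r$. The resulting components have diameter at most $2516r$. Each path $P_e$ survives both rounds with probability at least $1-2\cdot2r/(8r)=1/2$.

We claim that the links with surviving paths form a forest. The vertices of a cycle of such links would have all their images in one component. By (4), their projections to $X_j$ would be within $2552r$ of one another. Since $H\to G$ is a covering, the cycle would project to a closed non-backtracking walk inside a ball of radius $3g=3000r$ around one of these projections. That ball is a tree by cleanness, which is a contradiction.

Taking expectations, there are at most $2|U|$ short links with a heavy end.

**(b) Paths that visit the slice.** If some sibling of $x\in U$ is within $22r$ of $\varphi x$, denote it by $\psi x$. Cleanness makes it unique.

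Suppose that $P_e$ contains a segment whose last label lies in $s$. An end $y$ of this segment has $d_j(y,x)\le20r$. Following the sheet of this segment over the tree ball around $\bar x$ leads to a sibling of $x$, in at most $20r$ steps. Hence $\psi x$ exists, and likewise $\psi x'$ exists.

Let $e$ lie over $b$, with $x$ its earlier end. The vertices $\mu_b(\psi x)$ and $\psi x'$ are siblings of $x'$, at distance at most $46r+3<g$. Therefore
$$\mu_b(\psi x)=\psi x'.\tag{5}$$

Suppose moreover that $\psi x=x$, and hence $\psi x'=x'$. Fix one shortest path from each such vertex to its image. If neither of the paths from $x$ and $x'$ starts along $e$, they combine with $e$ into a non-backtracking path from $\varphi x$ to $\varphi x'$. By (4), its length exceeds $2r$. This path and $P_e$ both lie in the tree ball around $x$, which is impossible.

So one of the two shortest paths starts along $e$. Each vertex accounts for only one link in this way, and there are at most $|U|$ links of this kind.

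**(c) The remaining short links.** Both of their ends are light, and each is of one of two types.

- *Type I:* the path $P_e$ lies in the graph $Y$ obtained from $X_{j+1}$ by deleting all segments with last label in $s$.
- *Type II:* equation (5) holds and $\psi x\ne x$. We call the link over $b$ at $\psi x$ the *partner* of $e$.

Each value of $\psi$ is taken by at most $B\sqrt M$ light vertices, because their images lie in one ball of radius $22r$.

Suppose that there are at least $540|U|$ remaining links. The partner relation has no loops and has out-degree at most one, so it is 3-colorable. Keep a largest color class. Then keep as many of its links as possible, subject to a limit of $M/4$ over each $b$. We obtain a set $A$ with $|A|\ge45|U|$ in which no link is the partner of another.

We bound the probability that any such configuration exists. Condition on everything except the restrictions to $s$ of the permutations $\sigma_{t,(u,b)}$ and $\sigma_{t',(u,b)}$. This fixes $X_j$ and $Y$, and leaves the matchings $\mu_b$ independent and uniform.

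A configuration is described by the following data for each $x\in U$:

- its time and name, in at most $M^5$ ways;
- the node $\varphi x$, in at most $BN\le M^5$ ways;
- the sibling $\psi x$ or its absence, in at most $M^2$ ways;
- the links of $G$ over which a link of $A$ starts at $x$, with their types, in at most $3^\Delta\le M$ ways.

These data determine which vertices are light. We consider only descriptions that obey the preceding bound on $\psi$ and the preceding conditions on $A$.

Fix a description. First reveal the later ends of all partners. Then reveal the later ends of the links of $A$, one at a time. At most $M/2$ values of any $\mu_b$ are revealed, so each later end of a link of $A$ is uniform among at least $M/2$ vertices.

For type I, this end must be a light vertex whose image is within $2r$ of $\varphi x$ in $Y$. For type II, it must be a light vertex with a known value of $\psi$. In both cases there are at most $B\sqrt M$ acceptable vertices. Each link therefore succeeds with conditional probability at most $2B/\sqrt M\le M^{-1/3}$.

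Summing over $m=|U|$, some configuration exists with probability at most
$$\sum_{m\ge1}M^{13m}M^{-15m}\le\frac1M.$$

Outside this event and the exceptional event of Lemma 2, there are at most $(2+1+540)|U|$ short links. ∎

#### Step 4: summing over the scales

We return to the original unit of length. The level-$j$ links of $X_k$ form a $\Delta$-regular multigraph on the vertices at times of level $j$. For $j<k$, this graph is a disjoint union of copies of cells, because identifications of level $j$ preserve $w_{j+2},\dots,w_k$.

Call a link *bad* if one of its ends is not clean, or if its cell fails Lemma 3. Each link is bad with probability at most $4/M$. Fix the permutations so that the fractions of bad links, summed over the $k$ levels, total at most $4k/M\le1/4$.

Suppose that $\Psi$ violates (1). Call $\nu=\rho(\Psi x,\Psi x')$ the *variation* of an edge $xx'$, and put $D_i(x)=d_i(x,\Psi x)$. Then
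$$\mathbb E\,\nu<r/100,\qquad\Pr[D_k(x)>r\ell_1]<1/100.\tag{6}$$

Put $a_j=r\ell_j/3$. Define two sets of vertices for each level $j$:
$$\text{band }j:\quad D_j\le17a_j,\ \ D_{j+1}>3a_j;$$
$$\text{wide band }j:\quad D_j\le19a_j,\ \ D_{j+1}>a_j.$$
For $j=k$, omit the conditions on $D_{j+1}$.

If a vertex lies in wide bands $j<j'$, then $a_j<D_{j+1}\le D_{j'}\le19a_{j'}$, so $j'-j\le2$. Each vertex therefore lies in at most three wide bands.

Since $r\ge9$ and $a_j<3^kr$, the triangle inequality gives the following fact.

> **(∗)** Along a piece of a strand of length at most $3\ell_j$ and total variation at most $a_j$, the images under $\Psi$ are within $d_k$-distance $a_j$ of one another, and every $D_i$ changes by at most $2a_j$.

Call a level-$j$ link $xx'$ *active* if both of its ends lie in band $j$ and $\rho(\Psi x,\Psi x')\le a_j$. Let $e_j$ be the fraction of level-$j$ links that are active. Let $\beta_j$ be the fraction of vertices at times of level $j$ that lie in band $j$. We prove three inequalities.

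**Many links are active.** Call a level-$j$ window on a strand *rough* if its total variation exceeds $a_j$. Its average variation then exceeds $r/9$. The maximal rough windows are edge-disjoint, so by (6) they cover at most a fraction $0.09$ of the edges.

At least a fraction $0.9$ of the edges therefore lie in no rough window and have an earlier end $x$ with $D_1(x)\le r\ell_1\le15a_1$. For such an edge, let $j$ be the largest index with $D_j(x)\le15a_j$. If $j<k$, then $D_{j+1}(x)>5a_j$. By (∗), the link in the level-$j$ window containing this edge is active. Hence
$$\sum_je_j\ge0.9.\tag{7}$$

**The bands have bounded total size.** Suppose that a strand is in band $j$ at a time $t$ of level $j$. Consider its next $\ell_j$ edges. Either all of them start in wide band $j$, or, by (∗), the edges up to the first exit from that set have total variation above $a_j$. In both cases,
$$\ell_j\le\sum\big(1+3\nu/r\big),$$
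where the sum runs over those of the $\ell_j$ edges that start in wide band $j$.

For fixed $j$, these stretches are disjoint for different times and strands. The stretches of all level-$j$ times cover two thirds of the edges. Summing over $j$, and using that each vertex lies in at most three wide bands, gives
$$\tfrac23\sum_j\beta_j\le3\big(1+3\,\mathbb E\nu/r\big),\qquad\text{so}\qquad\sum_j\beta_j<5.\tag{8}$$

**Each band supports few active links.** Let $j<k$. In one copy of a cell that satisfies Lemma 3, let $U$ consist of the clean vertices in band $j$. Let $\varphi x$ be a node nearest to the image of $\Psi x$ in $X_{j+1}$. Since $a_j=r\ell_{j+1}$, condition (4) holds and every active link inside $U$ is short. There are thus at most $600|U|$ such links.

Let $j=k$. The two ends of an active link have the same image, because $a_k<2r$. If the ends are clean, this image lies in the tree ball around them. The shortest path to it from one of the ends then starts along the link. Each vertex accounts for at most one such link.

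At every level there are $\Delta/2$ times as many links as vertices. Adding the bad links and using (8),
$$\sum_je_j\le\frac14+\frac{1200}{\Delta}\sum_j\beta_j<0.85.$$
This contradicts (7), and proves Theorem 3. ∎

### Proof of Theorem 4

For the upper bound, apply Theorem 1(i) with $K\le L$ and with $\min\{\alpha,\log L\}$ in place of $\alpha$.

**Lower bound for $\alpha\le2$.** Take the construction of Theorem 2 with $a=1$ and $\varepsilon=\alpha-1$. Its analysis uses only the distances among at most $2^{m+1}$ subjects and accepted points. Embed these points by (F2) and apply (F1). The resulting tree has $2^{O(m)}$ leaves, so we may take $m=\Theta(\log L)$. This gives instability $\Omega(\log L/(\alpha-1))=\Omega(\log L/\log\alpha)$.

**Lower bound for $\alpha>2$.** Put
$$k=1+\big\lceil\log_3\min\{\alpha,\log L\}\big\rceil.$$
Let $M$ be the largest multiple of $\Delta$ with $4(4M^4)^{2k}+1\le L$. For large $L$, Theorem 3 applies, with $r=\Theta(\log L/k)$ and $r\le\log L$.

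Give $V$ the metric $\min\{d_k,3^kr\}$. Attach a new point $y^*$ to each $y\in V$ by a pendant edge of length $r$. Then $\mathrm{dist}(y^*,z^*)=\rho(y,z)$. Embed this space by (F2), and let $S=\{y^*:y\in V\}$. By (F1), $S$ is accepted by a tree with at most $4|V|^2+1\le L$ leaves. Every $x\in V$ has $\mathrm{opt}(x)=r$.

Let $\Phi$ be an $\alpha$-optimal rule with instability $\Lambda$. Each seed defines a map $\Psi:V\to V$ by $\Phi(x)=(\Psi x)^*$. Average (1) over the seed. The first term is at most $\Lambda$, because the ends of an edge are at distance one.

If $\alpha\le\log L$, then $\alpha\le3^{k-1}$, and $\alpha$-optimality makes the second term zero.

If $\alpha>\log L$, then $3^{k-1}\ge r$. Since $\Phi$ fixes $x^*$,
$$\mathbb E\,\rho(\Psi x,x)=\mathbb E\|\Phi(x)-\Phi(x^*)\|_\infty\le\Lambda r.$$
By Markov's inequality, the second term is at most $r\Lambda/3^{k-1}\le\Lambda$.

In both cases $\Lambda\ge r/200=\Omega(\log L/k)$, as required. ∎

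### Proof of Theorem 5

The upper bound $O(\log n/\log\log n)$ is the theorem of Fakcharoenphol et al. (2003).

For the lower bound, take the preceding metric space with $L=n$ and $\alpha=\infty$. The terminals are the points $y^*$. Add isolated, distant terminals to reach exactly $n$. They are never used by an optimal assignment.

Distribute a total weight of $1$ uniformly over the edges of $X_k$. Distribute a total weight of $1/r$ over the pendant edges $xx^*$, following the distribution of $x$ in (1). The metric itself is feasible for the relaxation and has cost $2$.

An assignment to the terminals $y^*$ is a map $\Psi:V\to V$. Since $3^{k-1}\ge r$, its cost is
$$\mathbb E\,\rho(\Psi x,\Psi x')+\frac1r\,\mathbb E\,\rho(\Psi x,x)\ \ge\ \mathbb E\,\rho(\Psi x,\Psi x')+r\Pr\big[d_k(x,\Psi x)>3^{k-1}r\big]\ \ge\ \frac r{100}.$$
The gap is therefore at least $r/200=\Omega(\log n/\log\log n)$. ∎
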